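# Optimal Task Weighting for Long-Tailed Recognition with a Growing Number of Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A long-tailed problem can be split into a head task and a tail task that share an encoder. In recent experiments the best weighting of these tasks favors the head, and head weight even helps the rare classes. We study this effect when the number of classes $K$ grows with the sample size $N$, with $K\le N^{1-c}$. We assume a well-specified one-vs-all model, a smooth identifiable encoder of fixed dimension, a bounded imbalance ratio, and class parameters that are asymptotically independent of class frequency. We show that fitting one decoder per class displaces the encoder by a term of order $K/N$, while the encoder with the smallest test error is displaced in the opposite direction. This gives an expansion of the expected Kullback–Leibler (K-L) error in the task weights and the shared depth. Suppose the displacement is nonzero. If $K^2/N$ has a positive limit and both tasks have the same true encoder, the optimal head weight under full sharing exceeds $1/2$ for every evaluation weighting, including evaluation on the tail alone. The optimal class weights are then proportional to $1-\tau/n_k$, where $n_k$ is the class size. If $K^2/N\to\infty$, a negative tail weight attains the error of the best encoder in hindsight up to $o(K^2/N^2)$. Neither nonnegative weights nor the true encoder do so.

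## 1 Introduction

Re-weighting methods for long-tailed recognition usually give rare classes more weight [2]. Chu et al. [1] report the opposite preference. Their method, OSDTW, treats the more frequent half of the classes as task A and the rest as task B, and trains a shared encoder with weights $w_A+w_B=1$. On ImageNet-LT they observe three things:

- Overall accuracy peaks at $w_A=0.6$.
- Favoring the head is consistently better than favoring the tail.
- Few-shot accuracy keeps increasing with $w_A$.

The error measure of [1] is the *unweighted* sum of the two task errors. Why should training use other weights, and why should the tail gain from losing weight? The variance of the tail, the reason suggested in [1], does not settle this at first order. In the model below, equal weights are optimal for that error measure whenever $K^2/N\to0$, however imbalanced the tasks are.

The benchmarks lie outside that regime. The ratio $K^2/N$ is about $8.6$ for ImageNet-LT, $2.1$ for Places-LT and $0.9$ for CIFAR-100-IR100. With so many classes, decoder overfitting affects the encoder. Training rewards features on which the decoders overfit, and testing penalizes the same features. A class contributes information in proportion to its size, but to leading order it contributes the same overfitting reward whatever its size. Rare classes therefore distort the encoder most per sample.

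Under the assumptions of Section 4, our contributions are as follows.

- We expand the expected K-L error for arbitrary bounded class weights (Theorem 1), and jointly in shared depth and task weight (Theorem 4). No block-diagonal Fisher approximation is used.
- For $K^2/N\to\kappa\in(0,\infty)$, a nonzero displacement and no encoder mismatch, we find the optimal task weight, class weights and class grouping (Theorems 2 and 3). On an explicit parameter range, the K-L error shows all three patterns listed above.
- For $K^2/N\to\infty$ and a nonzero displacement, we give weights that depend only on the class frequencies and the evaluation weights, and that match the best encoder in hindsight to leading order (Corollary 2).

## 2 Related Work

### 2.1 Re-balancing and decoupled training

Class-balanced losses [2] up-weight rare classes, and logit adjustment [3] corrects the prior through an offset. Kang et al. [4] found empirically that unweighted training learns better features than class-balanced training. The expansion in [1] holds the decoder dimension fixed, so the decoders enter only through a constant.

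### 2.2 Weights for shared representations

Liu et al. [5] derive optimal auxiliary-task weights in linear regression. Cai et al. [6] obtain sharp rates for shared subspaces, with independent tasks of equal size. The closest weighting result we know is that of Hong et al. [7] for heteroscedastic PCA. Their optimal weights discount noisy samples more strongly than likelihood weights do, and are always positive.

### 2.3 Incidental parameters

The displacement of a common parameter by many fitted nuisance parameters is the Neyman–Scott phenomenon [8]. Its order $K/N$ and its expression through a trace are well understood for panel data [9–12], including unbalanced panels [13]. Jackknife corrections remove it using negative coefficients on subsamples [14]. That one trace is subtracted from the training loss and added to the test loss goes back to Takeuchi [15]. The rare-class limit of logistic regression is studied by Owen [16].

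### 2.4 Position of this work

We borrow these ideas, but our goal is prediction rather than unbiased estimation. For prediction the bias should be *reversed*, and class imbalance allows weights alone to reverse it. To our knowledge, the resulting error expansions and optimal weights are new. The proofs also handle a feature of single-label recognition: all $K$ binary problems use the same inputs and have mutually exclusive labels.

## 3 Preliminaries

### 3.1 Notation

We write $\sigma$ for the logistic function, $\mathrm{kl}(q,p)$ for the K-L divergence between Bernoulli distributions, and $\|x\|_J^2=x^\top Jx$. The symbol $\lesssim$ hides constants independent of $N$, $K$ and the class index. Integrals without a stated measure are over $[0,1]$.

### 3.2 Moment and embedding inequalities

For i.i.d. centered variables and $p\ge2$, Rosenthal's inequality [18] gives

$$\mathbb E\Big|\frac1N\sum_iX_i\Big|^p\le c_p\Big[\Big(\frac{\mathbb EX_1^2}{N}\Big)^{p/2}+\frac{\mathbb E|X_1|^p}{N^{p-1}}\Big].$$

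On a compact convex body in $\mathbb R^m$, for $p>m$, the Sobolev embedding [19] bounds the $C^6$ norm of a function by a constant times the sum of the $L^p$ norms of its derivatives of order at most 7.

## 4 Problem formulation

We observe $N$ i.i.d. samples $W_i=(Y_i,Z_i)$, where $Y_i$ has a fixed law $Q_Y$ and $Z_i\in\{0,1\}^K$ is one-hot. As $N\to\infty$, the even number $K$ tends to infinity, with $K\le N^{1-c}$ for some $c>0$. Put

$$n=N/K,\qquad \varepsilon=N^{-1/2}+K/N.$$

Fix a nonincreasing $\lambda:[0,1]\to(0,\infty)$ with $\int\lambda=1$. The class priors $\pi_k$ are proportional to $\lambda(k/K)$. Task A consists of the classes $k\le K/2$, and task B of the others. Their limiting masses are $\Pi_A=\int_0^{1/2}\lambda$ and $\Pi_B=1-\Pi_A$. We assume that $\delta=\Pi_A-\Pi_B>0$.

**Factorized model.** As in [1], each class has a logit-adjusted sigmoid output,

$$P_k(y;\phi,\psi_k)=\sigma\big(\log\pi_k+u_K(y)+\psi_k^\top h(y;\phi)\big).$$

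The encoder parameter $\phi$ lies in a closed ball $\Phi\subset\mathbb R^d$, and the decoder of class $k$ is $\psi_k\in\mathbb R^r$. The dimensions $d,r$ are fixed. The offset $u_K$ is untrained, common to all classes, and may be zero.

**Assumptions.**

**(A1)** The map $h(y;\cdot)$ is smooth near $\Phi$, and its derivatives of order at most 7 are bounded uniformly in $y$. The matrix $\mathbb E[hh^\top]$ is positive definite on $\Phi$. The offsets $u_K$ converge uniformly to a bounded function $u$.

**(A2)** The true probabilities are $Q_k(y)=P_k(y;\phi^{t*},\psi_k^*)$ for $k$ in task $t$. Here $\phi^{A*}=\phi^*$ is a fixed interior point of $\Phi$, and $\phi^{B*}=\phi^*+\Delta$ with $|\Delta|=O(N^{-1/2})$.

**(A3)** The $\psi_k^*$ lie in a fixed compact set $\Psi^*$, and the empirical law of $(k/K,\psi_k^*)$ converges weakly to $\mathrm{Unif}[0,1]\otimes\nu$. For $\psi\in\Psi^*$, the function $f_\psi(y)=\exp(u(y)+\psi^\top h(y;\phi^*))$ has $\mathbb Ef_\psi(Y)=1$.

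**(A4)** With $f'=\exp(u(Y)+\psi'^\top h(Y;\phi))$, the function

$$L(\phi)=\int\min_{\psi'}\mathbb E\Big[f_\psi\log\frac{f_\psi}{f'}-f_\psi+f'\Big]d\nu(\psi)$$

vanishes only at $\phi^*$, and its Hessian $J$ there is positive definite.

The condition on $\Delta$ is the local mismatch assumption of [1]. Assumption (A3) says that rare and frequent classes come from the same population, as when a balanced dataset is subsampled in a random class order. It also makes the expected size of class $k$ asymptotic to $n_k=N\pi_k$.

**The displacement vector.** Write $h=h(Y;\phi^*)$ and $H_\psi=\mathbb E[f_\psi hh^\top]$. Let $g_\psi(Y)\in\mathbb R^d$ be the residual of $\nabla_\phi(\psi^\top h(Y;\phi))|_{\phi^*}$ after least-squares regression on $h$ under the law $f_\psi\,dQ_Y$. Then $J=\int\mathbb E[f_\psi g_\psi g_\psi^\top]d\nu$, as shown in Appendix A.1. Define

$$\mu=-\frac12J^{-1}\int\mathbb E\big[f_\psi\,(h^\top H_\psi^{-1}h)\,g_\psi\big]d\nu,\qquad \Gamma=\mathbb E[\bar g\bar g^\top],\quad \bar g=\int f_\psi g_\psi\,d\nu .$$

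The quantity $h^\top H_\psi^{-1}h$ is the leverage of an input. Thus $\mu\neq0$ when, on average over classes, the encoder can change the logits in a way that correlates with leverage. Section 6.1 gives an example.

**Weighted training.** A *weighting* is a Riemann integrable function $\omega:[0,1]\to\mathbb R$ with $\int\lambda\omega=1$. We put $\omega_k=\omega(k/K)$ and

$$a(\omega)=\int\omega,\qquad b(\omega)=\int_{1/2}^1\lambda\omega,\qquad s(\omega)=\int\lambda\omega^2 .$$

Let $\mathrm{BCE}_k(\phi,\psi)$ be the average binary cross-entropy of output $k$ over the sample. Let $\hat\psi_k(\phi)$ minimize it over a sufficiently large fixed ball $\Psi$, and set

$$\hat\phi_\omega=\arg\min_{\phi\in\Phi}\sum_k\omega_k\,\mathrm{BCE}_k(\phi,\hat\psi_k(\phi)).$$

For positive weights this is ordinary joint training. If a weight is negative, the decoder still fits its class, and only the gradient sent to the encoder is reversed, as in [17].

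The task weight $w=w_A\in[0,1]$ corresponds to the weighting $\omega^w$ proportional to $w$ on $[0,\frac12]$ and to $1-w$ on $(\frac12,1]$. Decoders are always fitted to the final encoder, which corresponds to running the refinement step of [1] to convergence.

**Generalization error.** Let $D_k(\phi,\psi)=\mathbb E_Y\,\mathrm{kl}(Q_k(Y),P_k(Y;\phi,\psi))$. For a nonnegative weighting $v$, the test error of an encoder is

$$V_v(\phi)=\sum_kv_kD_k(\phi,\hat\psi_k(\phi)).$$

The choice $v=1$ gives the task-wise error of [1], up to an additive constant that does not depend on the model. The choices $v^A=\omega^1$ and $v^B=\omega^0$ evaluate the head alone and the tail alone. The choice $v=1/\lambda$ balances the classes.

Let $\phi_v$ minimize $V_v$. This is the best encoder in hindsight, chosen with knowledge of both the sample and the true distribution. We study

$$\mathcal E_v(\omega)=\mathbb E\big[V_v(\hat\phi_\omega)-V_v(\phi_v)\big].$$

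Minimizing $\mathcal E_v$ over $\omega$ is the same as minimizing the expected test error. All minimizers above exist and are unique outside an event of probability $O(N^{-2})$. On that event any measurable choice may be made.

## 5 Main Result

Assumptions (A1)–(A4) hold throughout, and weightings do not depend on $N$. The proofs are in the Appendix.

**Opposite displacements.** We first locate the trained encoder and the best encoder.

**Lemma 1 (Reflection).** *Up to remainders with second moment $o(\varepsilon^2)$,*

$$\hat\phi_\omega=\phi^*+b(\omega)\Delta+\frac KNa(\omega)\mu-J^{-1}\bar X_\omega,\qquad \phi_v=\phi^*+b(v)\Delta-\frac KNa(v)\mu,$$

*where $\mathbb E\bar X_\omega=0$ and $N\operatorname{Cov}(\bar X_\omega)\to s(\omega)J-\Gamma$.*

For $\omega=v=1$ and $\Delta=0$, the best encoder is thus the mirror image, through $\phi^*$, of the mean of the trained one.

**Theorem 1 (Expected K-L error with many classes).** *For every weighting $\omega$ and every nonnegative weighting $v$,*

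$$\mathcal E_v(\omega)=\underbrace{\frac{d\,s(\omega)-\operatorname{tr}(J^{-1}\Gamma)}{2N}}_{\text{encoder variance}}+\frac12\Big\|\underbrace{\frac KN\big(a(\omega)+a(v)\big)\mu}_{\text{decoder-induced bias}}+\underbrace{\big(b(\omega)-b(v)\big)\Delta}_{\text{mismatch bias}}\Big\|_J^2+o(\varepsilon^2).\tag{1}$$

*The remainder is uniform over $\omega=\omega^w$, $w\in[0,1]$. The true encoder satisfies*

$$\mathbb E\big[V_v(\phi^*)-V_v(\phi_v)\big]=\frac12\Big\|\frac KNa(v)\mu-b(v)\Delta\Big\|_J^2+o(\varepsilon^2).\tag{2}$$

The mismatch term contains the *difference* between a training and an evaluation quantity, so matching the weights cancels it. The decoder term contains a *sum*, so matching the weights does not.

**Optimal task weight.** For the next two theorems, assume

$$\Delta=0,\qquad\mu\ne0,\qquad K^2/N\to\kappa\in(0,\infty).\tag{3}$$

Put $\gamma=\kappa\|\mu\|_J^2/d$ and $\alpha=a(v)>0$. By (1), the limit of $(2N/d)\,\mathcal E_v(\omega)$ equals, up to an additive constant,

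$$F(\omega)=s(\omega)-1+\gamma\big(a(\omega)+\alpha\big)^2 .$$

**Theorem 2 (Optimal head weight).** *Under (3), the function $F(\omega^w)$ decreases strictly on $[0,w^\star]$ and increases strictly on $[w^\star,1]$, where*

$$w^\star=\begin{cases}\dfrac12+\dfrac{\gamma\delta(1+\alpha)}{2(1-\delta^2-\gamma\alpha\delta^2)},&\text{if }\gamma\delta(1+\alpha+\alpha\delta)<1-\delta^2,\\[2mm]1,&\text{otherwise.}\end{cases}$$

*Minimizers of the exact expected error over $w\in[0,1]$ converge to $w^\star$. Moreover:*

1. *For every $v$, we have $w^\star>\frac12$, and $F(\omega^w)<F(\omega^{1-w})$ for all $w>\frac12$.*
2. *The weight $w^\star$ is nondecreasing in $\alpha$. In particular, the tail prefers at least as much head weight as the head does.*
3. *On the nonempty range*
$$\frac{(1-\delta)(1-\delta^2)}{2\delta}\le\gamma<\frac{1-\delta^2}{\delta(2+\delta)},\tag{4}$$
*the limiting overall error ($v=1$) is minimized inside $(\frac12,1)$, while the limiting tail error ($v=v^B$) decreases on all of $[0,1]$.*

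The next statement describes the effect of a nonzero mismatch.

**Corollary 1 (Local mismatch).** *Let $v=1$, $K^2/N\to\kappa\in[0,\infty)$ and $\sqrt N\Delta\to\Delta_0$. If $\kappa=0$, then $\omega=1$ minimizes $\lim N\mathcal E_1(\omega)$ over all weightings, for every $\Delta_0$. If $\kappa>0$, the limiting optimal head weight exceeds $\frac12$ exactly when*

$$2\delta\sqrt\kappa\,\|\mu\|_J^2+(1-\delta^2)\,\mu^\top J\Delta_0>0 .$$

**Optimal class weights and grouping.** Partition $[0,1]$ into finitely many intervals $G$ of positive length, and let $\rho=|G|/\int_G\lambda$ on $G$. When every class may have its own weight, let $\rho=1/\lambda$. In both cases $n/\rho$ is asymptotically the mean class size in the group. The number

$$\chi^2=\int\rho-1$$

is the chi-square divergence of the balanced prior from the training prior, taken over the groups. For the head/tail split, $\chi^2=\delta^2/(1-\delta^2)$.

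**Theorem 3 (Optimal class weights).** *Under (3), among weightings that are constant on the groups, $F$ has the almost everywhere unique minimizer*

$$\omega^\star=1+\eta(1-\rho),\qquad\eta=\frac{\gamma(1+\alpha)}{1+\gamma\chi^2},\qquad\text{with}\quad F(\omega^\star)=\frac{\gamma(1+\alpha)^2}{1+\gamma\chi^2}.$$

*Among the nonnegative ones, the minimizer is proportional to $(1-\theta\rho)_+$ for some $\theta>0$.*

For individual classes this reads, asymptotically,

$$\omega_k^\star\propto1-\frac{\tau}{n_k},\qquad\tau=\frac{n\eta}{1+\eta}.$$

Each class is counted as if it had $\tau$ fewer samples. When signed weights are allowed, the best place to cut head from tail is the one that maximizes $\chi^2$. It depends on neither the network nor the evaluation weights.

**Corollary 2 (Negative weights).** *Suppose $K^2/N\to\infty$ and $\mu\ne0$, with any mismatch allowed by (A2). Let $\alpha=a(v)$. Then:*

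1. *Every nonnegative weighting has $\lim n^2\mathcal E_v(\omega)\ge\frac12\|\mu\|_J^2\,(\alpha+1/\lambda(0))^2$.*
2. *The true encoder has $\lim n^2\,\mathbb E[V_v(\phi^*)-V_v(\phi_v)]=\frac12\|\mu\|_J^2\,\alpha^2$.*
3. *For any grouping with $\chi^2>0$, the weighting $\omega=1+(1+\alpha)(1-\rho)/\chi^2$ has $\lim n^2\mathcal E_v(\omega)=0$.*

*For the head/tail split and $v=1$, the last weighting has tail-to-head ratio $-(2+\delta)/(2-\delta)$.*

**Shared depth.** Divide the coordinates of $\phi$ into layers. After training with $\omega^w$, freeze the first $C$ layers, which contain $d_C$ coordinates. Then refit the remaining layers and the decoders separately for each task. Call the resulting encoders $\hat\phi^A$ and $\hat\phi^B$, and put

$$\mathcal E(C,w)=\sum_{t\in\{A,B\}}\Pi_t\,\mathbb E\big[V_{v^t}(\hat\phi^t)-V_{v^t}(\phi_{v^t})\big].$$

This is the task-wise error of [1] minus a term that depends on neither $C$ nor $w$. Let $S$ be the $J$-orthogonal projector whose kernel consists of the vectors that vanish in the first $C$ layers.

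**Theorem 4 (Shared depth and task weight).** *With $m=K\mu/N$, and with $a,b,s$ evaluated at $\omega^w$,*

$$\begin{aligned}2\,\mathcal E(C,w)={}&\frac{d_Cs+2(d-d_C)-\operatorname{tr}(J^{-1}\Gamma)}{N}+\big\|S\big((a+1)m+(b-\Pi_B)\Delta\big)\big\|_J^2\\&+\Pi_A\Pi_B\Big\|S\Big(\Delta-\frac{2\delta\,m}{1-\delta^2}\Big)\Big\|_J^2+\frac{4\,\|(I-S)m\|_J^2}{1-\delta^2}+o(\varepsilon^2).\end{aligned}$$

For $\Delta=0$ and $w=\frac12$, sharing $C$ layers rather than none therefore saves

$$\frac{d_C}{2N}+\frac{3\delta^2}{2(1-\delta^2)}\|Sm\|_J^2+o(\varepsilon^2).$$

The first term is the usual reduction in variance. The second is a reduction in *bias*, because sharing protects the tail's layers from the tail's own decoders.

**Design guideline.** Under (3), a non-constant weighting that increases with rarity is worse than $\omega=1$ for every $v$. Indeed, it has $s(\omega)>1$, and $a(\omega)\ge1$ by Chebyshev's integral inequality.

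Theorem 4 also corrects the mismatch term of the proxy in [1] for this model. With full sharing and $m=0$, that term is $\frac12[b^2\Pi_A+(1-b)^2\Pi_B]\|\Delta\|_J^2$, which is smallest at $w=\frac12$. The proxy has the nominal weight $w_B$ in place of the tail's effective share $b=w_B\Pi_B/(w_A\Pi_A+w_B\Pi_B)$.

## 6 Examples

### 6.1 A model with nonzero displacement

Let $Y\in[-1,1]$, $h(y;\phi)=(1,\,y+\phi y^2)$, $\Phi=[-\frac14,\frac14]$, $\phi^*=0$ and $\Delta=0$. For $j=1,2$, let $q_j$ be the density proportional to $e^{jy}$. Give $Y$ the density $\bar q=(q_1+q_2)/2$ and put $u=-\log\bar q$.

Let the classes alternate between the two decoders satisfying $\psi^\top h(y;0)=\log q_j(y)$. Define $u_K(y)$ as the unique offset for which the true probabilities sum to one. With offset $u+z$ their sum converges uniformly to $e^z$, so $u_K\to u$ uniformly by monotonicity. Thus (A1)–(A3) hold.

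For $\phi\ne0$, the function $jy$ is not affine in $y+\phi y^2$, so $L$ vanishes only at 0. Let $\sigma_j^2$ be the variance of $Y$ under $q_j$. Let $R_j>0$ be the residual variance of $Y^2$ regressed on $(1,Y)$ under $q_j$. The leverage is $1+(y-\mathbb E_{q_j}Y)^2/\sigma_j^2$, which gives

$$J=\frac12\sum_jj^2R_j>0,\qquad\mu=-\frac1{4J}\sum_j\frac{jR_j}{\sigma_j^2}\ne0 .$$

### 6.2 Exponential class frequencies

For $\lambda(x)\propto100^{-x}$, the frequency curve of CIFAR-100-IR100, we have $\delta=9/11$. The range (4) is approximately $0.037\le\gamma<0.143$. Table 1 evaluates the formula of Theorem 2.

**Table 1.** Limiting optimal head weight $w^\star$.

| Evaluation | $\gamma=0.01$ | $\gamma=0.04$ | $\gamma=0.07$ | $\gamma=0.15$ |
|---|---|---|---|---|
| Head only | 0.52 | 0.58 | 0.65 | 0.85 |
| Overall | 0.53 | 0.61 | 0.70 | 1 |
| Tail only | 0.59 | 1 | 1 | 1 |

The median split has $\chi^2\approx2.03$. Placing 70% of the classes in the head gives $\chi^2\approx2.49$, and individual class weights give $\chi^2\approx3.62$.

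## 7 Conclusion

With many classes, decoder overfitting moves the trained encoder and the best encoder in opposite directions. In our model this makes head-heavy weights optimal under (3), and negative tail weights optimal when $K^2\gg N$ and $\mu\neq0$.

The results are asymptotic. They require fixed $d$ and $r$, diverging class sizes, and independence between class frequency and class parameters. The terms we optimize are of smaller order than the total decoder variance, which is of order $K/N$ and does not depend on the weights. We ran no experiments, and the agreement with the accuracy curves of [1] is qualitative.

## Appendix: Proofs

### A.1 Population quantities

Put $\Lambda_p(x)=p^{-1}\log(1+pe^x)$ and $\Lambda_0(x)=e^x$. With $x=u_K(Y)+\psi^\top h(Y;\phi)$, define

$$\ell_k(W;\phi,\psi)=\Lambda_{\pi_k}(x)-\frac{Z_k}{\pi_k}x,\qquad M_k=\frac{D_k}{\pi_k},\qquad\xi_k=\frac1N\sum_i\ell_k(W_i)-\mathbb E\ell_k(W).$$

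Then $M_k-\mathbb E\ell_k$ is constant, and $\mathrm{BCE}_k=\pi_k(M_k+\xi_k)$ up to a parameter-free term. Also $P_k=\pi_k\Lambda'_{\pi_k}(x)$ and $\pi_k\asymp1/K$. The function $f_k=Q_k/\pi_k$ is uniformly bounded above and away from zero.

For large $K$ there is a constant $c'>0$ such that $\Lambda_{\pi_k}(x)-f_kx\ge c'|x|-1/c'$. By (A1), $\mathbb E|\psi^\top h|\gtrsim|\psi|$. Hence the minimizers $\psi_k(\phi)$ of $M_k(\phi,\cdot)$ are uniformly bounded. We take $\Psi$ to contain them with a fixed margin.

On $\Phi\times\Psi$, the functions $M_k$ have uniformly bounded derivatives up to order 7 and are uniformly strongly convex in $\psi$. Put

$$L_k(\phi)=M_k(\phi,\psi_k(\phi)),\qquad H_k(\phi)=\partial_\psi^2M_k(\phi,\psi_k(\phi)).$$

Since $\pi_k\to0$, $u_K\to u$ and $\Delta\to0$, the function $M_k$ differs from the expectation in (A4), taken at $\psi=\psi_k^*$, by $o(1)$ in $C^7$, uniformly in $k$. By the implicit function theorem, $\psi_k(\cdot)$, $L_k$ and $H_k$ likewise differ by $o(1)$ in $C^3(\Phi)$ from their limiting versions. These versions depend continuously on $\psi_k^*$.

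By (A3), for Riemann integrable $R$ and continuous $G$,

$$\frac1K\sum_kR(k/K)\,G(\psi_k^*)\longrightarrow\int R\cdot\int G\,d\nu.\tag{5}$$

This also holds for $G$ with values in $C^2(\Phi)$, by uniform approximation on the compact set $\Psi^*$. In particular, $\sum_k\pi_k\omega_kL_k\to L$ in $C^2(\Phi)$ for every weighting, signed or not.

Fix $\psi\in\Psi^*$. Let $\psi(\phi)$ be the minimizer in (A4), and let $f^\phi$ be the corresponding $f'$. Then $\psi(\phi^*)=\psi$ and

$$\mathbb E\big[(f^\phi-f_\psi)\,h(Y;\phi)\big]=0 .$$

Differentiating at $\phi^*$ shows that $\nabla_\phi\log f^\phi|_{\phi^*}$ is orthogonal to $h$ under $f_\psi\,dQ_Y$. It differs from $\nabla_\phi(\psi^\top h)$ by a linear function of $h$, so it equals $g_\psi$. A second-order expansion of the integrand in (A4) now gives $J=\int\mathbb E[f_\psi g_\psi g_\psi^\top]d\nu$.

Next define Takeuchi's trace, with $h$ evaluated at $\phi$:

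$$T_\psi(\phi)=\operatorname{tr}\big(\mathbb E[f^\phi hh^\top]^{-1}\,\mathbb E[f_\psi hh^\top]\big)=r+\operatorname{tr}\big(\mathbb E[f^\phi hh^\top]^{-1}\,\mathbb E[(f_\psi-f^\phi)hh^\top]\big).$$

The factor $f_\psi-f^\phi$ vanishes at $\phi^*$, where its gradient is $-f_\psi g_\psi$. Therefore

$$\frac12\int\nabla T_\psi(\phi^*)\,d\nu=J\mu.\tag{6}$$

### A.2 Eliminating the decoders

Let $\|\xi_k\|$ denote the $C^6(\Phi\times\Psi)$ norm. Every derivative of $\ell_k$ of order at most 7 is $\lesssim1+Z_k/\pi_k$, and this bound has $p$-th moment $\lesssim K^{p-1}$. Rosenthal's inequality and the Sobolev embedding give, for every fixed $p\ge2$,

$$\mathbb E\|\xi_k\|^p\lesssim n^{-p/2}.\tag{7}$$

Let $\mathcal G=\{\max_k\|\xi_k\|\le n^{-1/4}\}$. Since $n\ge N^c$, a union bound with large $p$ gives $\mathbb P(\mathcal G^c)=O(N^{-2})$. All encoders and test errors are bounded, so $\mathcal G^c$ contributes $o(\varepsilon^2)$ to every expectation we need.

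Put $\zeta_k(\phi)=\partial_\psi\xi_k(\phi,\psi_k(\phi))$ and $q_k=\frac12\zeta_k^\top H_k^{-1}\zeta_k$.

**Lemma 2.** *For large $N$, on $\mathcal G$ and up to remainders of $C^2(\Phi)$ norm $\lesssim\|\xi_k\|^3$,*

$$(M_k+\xi_k)(\phi,\hat\psi_k(\phi))=L_k(\phi)+\xi_k(\phi,\psi_k(\phi))-q_k(\phi),$$

$$M_k(\phi,\hat\psi_k(\phi))=L_k(\phi)+q_k(\phi).$$

*Proof.* We may assume $\xi_k\ne0$. Put $\tilde\xi=\xi_k/\|\xi_k\|$. For $|z|$ below a fixed constant, $M_k+z\tilde\xi$ is uniformly strongly convex in $\psi$. Its minimizer $\psi^z(\phi)$ lies within $O(|z|)$ of $\psi_k(\phi)$, so it is interior.

By the implicit function theorem, $\psi^z(\phi)$ has uniformly bounded derivatives in $(z,\phi)$ up to order 5, and $\partial_z\psi^z|_{z=0}=-H_k^{-1}\partial_\psi\tilde\xi$. Write $E=(\partial_\psi\tilde\xi)^\top H_k^{-1}\partial_\psi\tilde\xi$, evaluated at $\psi_k(\phi)$. At $z=0$:

- the first two $z$-derivatives of $(M_k+z\tilde\xi)(\phi,\psi^z)$ are $\tilde\xi$ and $-E$;
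- those of $M_k(\phi,\psi^z)$ are $0$ and $E$.

Apply Taylor's theorem in $z$ to both functions and to their $\phi$-derivatives of order at most 2. Then set $z=\|\xi_k\|$. ∎

Let $U_\omega(\phi)=\sum_k\pi_k\omega_k(M_k+\xi_k)(\phi,\hat\psi_k(\phi))$, which is the training objective up to a constant. By Lemma 2 and (5), both $U_\omega$ and $V_v$ converge to $L$ in $C^2(\Phi)$, uniformly on $\mathcal G$. By (A4), their minimizers are then unique and interior, and converge to $\phi^*$ uniformly on $\mathcal G$. Consequently, on $\mathcal G$,

$$\hat\phi_\omega-\phi^*=-(J+o(1))^{-1}\nabla U_\omega(\phi^*),\qquad\phi_v-\phi^*=-(J+o(1))^{-1}\nabla V_v(\phi^*),\tag{8}$$

$$V_v(\phi)-V_v(\phi_v)=\big(\tfrac12+o(1)\big)\|\phi-\phi_v\|_J^2\quad\text{as }\phi\to\phi^*,\tag{9}$$

with each $o(1)$ uniform on $\mathcal G$.

### A.3 Proof of Lemma 1

We differentiate each term of Lemma 2 at $\phi^*$ and sum with weights $\pi_k\omega_k$.

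**Population term.** For $k$ in task $t$, the function $L_k$ is minimized at $\phi^{t*}$. So $\nabla L_k(\phi^*)$ is zero for a head class, and equals $-\nabla^2L_k(\phi^*)\Delta+O(|\Delta|^2)$ for a tail class. By (5),

$$\sum_k\pi_k\omega_k\nabla L_k(\phi^*)=-b(\omega)J\Delta+o(\varepsilon).$$

**Linear term.** The gradient of $\sum_k\pi_k\omega_k\xi_k(\phi,\psi_k(\phi))$ at $\phi^*$ is the centered sample average $\bar X_\omega$ of

$$X_\omega(W)=\sum_k\omega_k\big(P_k(Y)-Z_k\big)g_k(Y).$$

Here $P_k$ is evaluated at $(\phi^*,\psi_k(\phi^*))$, and $g_k=\nabla_\phi(\psi_k(\phi)^\top h(Y;\phi))|_{\phi^*}$. Because $Z$ is one-hot, $X_\omega$ is bounded, and

$$\operatorname{Cov}(X_\omega\mid Y)=\sum_k\omega_k^2Q_kg_kg_k^\top-\Big(\sum_k\omega_kQ_kg_k\Big)\Big(\sum_k\omega_kQ_kg_k\Big)^\top .$$

Uniformly in $k$ and $y$, both $P_k/\pi_k$ and $Q_k/\pi_k$ equal $f_{\psi_k^*}+o(1)$, and $g_k=g_{\psi_k^*}+o(1)$. Hence $\mathbb E[X_\omega\mid Y]\to0$ uniformly. By (5) and bounded convergence, $\operatorname{Cov}(X_\omega)\to s(\omega)J-\Gamma$.

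**Quadratic term.** Write $\zeta_k=N^{-1}\sum_ie_k(W_i;\phi)$, where $e_k=\partial_\psi\ell_k$ is evaluated at $\psi_k(\phi)$. We have $\mathbb Ee_k(W;\phi)=0$ for every $\phi$. Therefore

$$\sum_k\pi_k\omega_k\nabla q_k(\phi^*)=\frac1{N^2}\sum_{i,j}\mathsf k(W_i,W_j),$$

where the kernel

$$\mathsf k(W,W')=\frac12\sum_k\pi_k\omega_k\nabla_\phi\big[e_k(W;\phi)^\top H_k(\phi)^{-1}e_k(W';\phi)\big]_{\phi^*}$$

is symmetric and has mean zero in each argument. Since the labels are one-hot,

$$|\mathsf k(W,W')|\lesssim\sum_k\pi_k\Big(1+\frac{Z_k}{\pi_k}\Big)\Big(1+\frac{Z'_k}{\pi_k}\Big)\lesssim1+K\,\mathbf 1\{Z=Z'\}.$$

Two independent samples share a label with probability $O(1/K)$. The terms with $i\ne j$ thus contribute mean zero and second moment $O(K/N^2)$. The terms with $i=j$ contribute variance $O(K^2/N^3)$. Both bounds are $o(K^2/N^2)$.

The mean is $\frac1{2N}\sum_k\omega_k\nabla T_k(\phi^*)$, where $T_k=\pi_k\operatorname{tr}(H_k^{-1}\mathbb E[e_ke_k^\top])$. Since $e_k=(\Lambda'-Z_k/\pi_k)h$ with $\Lambda'=\Lambda'_{\pi_k}(x)$,

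$$\pi_k\,\mathbb E[e_ke_k^\top]=\mathbb E\big[\big(f_k+\pi_k(\Lambda'^2-2\Lambda'f_k)\big)hh^\top\big].$$

It follows that $T_k-T_{\psi_k^*}\to0$ in $C^1(\Phi)$, uniformly in $k$. By (5) and (6), with an error measured in $L^2$,

$$\sum_k\pi_k\omega_k\nabla q_k(\phi^*)=\frac KNa(\omega)J\mu+o(K/N).$$

**Remainder.** By (7) and Minkowski's inequality, the summed remainders have $L^2$ norm $O(n^{-3/2})=o(\varepsilon)$ on $\mathcal G$.

The same calculations apply to $v$. Altogether, on $\mathcal G$ and up to $o(\varepsilon)$ in $L^2$,

$$\nabla U_\omega(\phi^*)=-b(\omega)J\Delta+\bar X_\omega-\frac KNa(\omega)J\mu,\qquad\nabla V_v(\phi^*)=-b(v)J\Delta+\frac KNa(v)J\mu .$$

Substituting into (8) proves the lemma. ∎

### A.4 Proof of Theorem 1

By (9), $\mathcal E_v(\omega)=\frac12\mathbb E\|\hat\phi_\omega-\phi_v\|_J^2+o(\varepsilon^2)$. Insert Lemma 1 and use

$$\mathbb E\|J^{-1}\bar X_\omega\|_J^2=\frac{d\,s(\omega)-\operatorname{tr}(J^{-1}\Gamma)+o(1)}N .$$

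This gives (1). Taking $\phi=\phi^*$ in (9) gives (2).

Each $\omega^w$ is a convex combination of $v^A$ and $v^B$. The objective $U_\omega$ and the score $X_\omega$ are linear in $\omega$, so all estimates are uniform in $w$. ∎

### A.5 Proofs of Theorem 2 and Corollary 1

Let $z$ be the head value of $\omega^w$ minus its tail value. It increases with $w$ and vanishes at $w=\frac12$. The two values are $1+z\Pi_B$ and $1-z\Pi_A$, so

$$a=1-\frac{z\delta}2=\frac1{1+(2w-1)\delta},\qquad b=\Pi_B-z\Pi_A\Pi_B,\qquad s-1=z^2\Pi_A\Pi_B=\frac{(1-a)^2}{\chi^2},$$

where $\chi^2=\delta^2/(1-\delta^2)$. Thus $F=(1-a)^2/\chi^2+\gamma(a+\alpha)^2$ is a strictly convex parabola in $a$, with vertex

$$a^\star=\frac{1-\gamma\alpha\chi^2}{1+\gamma\chi^2}<1 .$$

As $w$ goes from 0 to 1, $a$ decreases strictly from $1/(1-\delta)$ to $1/(1+\delta)$. The inequality $a^\star>1/(1+\delta)$ is equivalent to $\gamma\delta(1+\alpha+\alpha\delta)<1-\delta^2$. When it holds, solving $a=a^\star$ gives the stated $w^\star$. Otherwise $F$ decreases throughout. The exact minimizers converge because (1) is uniform in $w$.

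For $w>\frac12$, replacing $w$ by $1-w$ increases both $a$ and $|1-a|$. Together with $a^\star<1$, this proves item 1. Item 2 holds because $a^\star$ decreases in $\alpha$, and $\alpha$ equals $1/(1+\delta)$, $1$ and $1/(1-\delta)$ for $v^A$, $1$ and $v^B$. Substituting the last two values into the threshold gives (4). The range is nonempty because $(1-\delta)(2+\delta)<2$.

For Corollary 1, the part of $\lim2N\mathcal E_1(\omega)$ that depends on $\omega$ is

$$d\,s(\omega)+\big\|\sqrt\kappa\,(a(\omega)+1)\mu+(b(\omega)-\Pi_B)\Delta_0\big\|_J^2 .$$

Since $s(\omega)=1+\int\lambda(\omega-1)^2$, for $\kappa=0$ both terms are minimized by $\omega=1$. For $\kappa>0$ and $\omega=\omega^w$, the expression is a strictly convex quadratic in $z$. Its derivative at $z=0$ is

$$-\sqrt\kappa\,\big[2\delta\sqrt\kappa\|\mu\|_J^2+(1-\delta^2)\mu^\top J\Delta_0\big],$$

which gives the stated criterion. ∎

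### A.6 Proofs of Theorem 3 and Corollary 2

Use the inner product $\langle f,g\rangle=\int\lambda fg$. A weighting that is constant on the groups has $a(\omega)=\langle\rho,\omega\rangle$. Also $\langle\rho,1\rangle=1$ and $\|\rho-1\|^2=\chi^2$. Writing $\omega=1+e$ with $\langle e,1\rangle=0$, we get

$$F=\|e\|^2+\gamma\big(1+\alpha+\langle e,\rho-1\rangle\big)^2 .$$

The minimizer must be a multiple $e=\eta(1-\rho)$. Minimizing $\eta^2\chi^2+\gamma(1+\alpha-\eta\chi^2)^2$ gives the stated formulas.

For nonnegative weights, take $0\le\theta<1/\operatorname{ess\,inf}\rho$ and put

$$I_\theta=\int\lambda(1-\theta\rho)_+,\qquad\omega_\theta=(1-\theta\rho)_+/I_\theta .$$

On this interval $\theta/I_\theta$ runs continuously from 0 to $\infty$. The quantity $\gamma(a(\omega_\theta)+\alpha)$ is continuous, positive and bounded. Hence the two agree at some $\theta>0$; call their common value $\eta'$.

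The function $\omega_\theta+\eta'\rho-1/I_\theta$ is nonnegative and vanishes wherever $\omega_\theta>0$. So every nonnegative competitor $\omega$ satisfies

$$F(\omega)-F(\omega_\theta)\ge2\langle\omega_\theta+\eta'\rho,\ \omega-\omega_\theta\rangle+\|\omega-\omega_\theta\|^2\ge\|\omega-\omega_\theta\|^2 .$$

This proves Theorem 3.

If $K^2/N\to\infty$, then (1) gives $n^2\mathcal E_v(\omega)\to\frac12\|\mu\|_J^2(a(\omega)+\alpha)^2$. A nonnegative weighting has $1=\int\lambda\omega\le\lambda(0)a(\omega)$, which proves item 1. Item 2 follows from (2). The weighting in item 3 has $a(\omega)=-\alpha$. For the head/tail split with $\alpha=1$, its values are $(2-\delta)/\delta$ and $-(2+\delta)/\delta$. ∎

### A.7 Proof of Theorem 4

Write $\hat\phi=\hat\phi_{\omega^w}$, $x_t=\hat\phi_{v^t}$ and $y_t=\phi_{v^t}$. The encoder $\hat\phi^t$ minimizes $U_{v^t}$ subject to $S(\phi-\hat\phi)=0$. Since $\hat\phi$ is feasible, (A4) shows that $\hat\phi^t\to\phi^*$ uniformly on $\mathcal G$.

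The first-order condition is $(I-S)J^{-1}\nabla U_{v^t}(\hat\phi^t)=0$. Since $\nabla U_{v^t}(x_t)=0$, we also have $\nabla U_{v^t}(\hat\phi^t)=(J+o(1))(\hat\phi^t-x_t)$. Combining these with the constraint gives

$$\hat\phi^t=S\hat\phi+(I-S)x_t+o(1)\,|\hat\phi-x_t| .$$

By Lemma 1, the last term is $o(\varepsilon)$ in $L^2$. Put $\bar y=\Pi_Ay_A+\Pi_By_B$. Equation (9) and $J$-orthogonality give

$$2\mathcal E(C,w)=\mathbb E\|S(\hat\phi-\bar y)\|_J^2+\Pi_A\Pi_B\,\mathbb E\|S(y_B-y_A)\|_J^2+\sum_t\Pi_t\,\mathbb E\|(I-S)(x_t-y_t)\|_J^2+o(\varepsilon^2).$$

Now $a(v^t)=1/(2\Pi_t)$ and $s(v^t)=1/\Pi_t$. Up to $o(\varepsilon)$ in $L^2$, Lemma 1 gives

$$\hat\phi-\bar y=(a+1)m+(b-\Pi_B)\Delta-J^{-1}\bar X_{\omega^w},$$

$$y_B-y_A=\Delta-\frac{2\delta\,m}{1-\delta^2},\qquad x_t-y_t=\frac m{\Pi_t}-J^{-1}\bar X_{v^t}.$$

For any $J$-orthogonal projector $S'$,

$$N\,\mathbb E\|S'J^{-1}\bar X_\omega\|_J^2\to s(\omega)\operatorname{rank}S'-\operatorname{tr}(S'J^{-1}\Gamma).$$

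Apply this with $S'=S$ and $S'=I-S$, and use $\sum_t1/\Pi_t=4/(1-\delta^2)$. ∎
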